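# A Convexity Proof of Convergence of the BAS Iteration Method for the Absolute Value Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Li and Wu for the block-diagonal and anti-block-diagonal splitting (BAS) method for the absolute value equation. For $\alpha\ge0$ and $(1+\alpha)\|(\alpha I+A)^{-1}\|<1$, adding two convexity inequalities yields both monotonicity of the Euclidean error and linear convergence. A nonzero error decreases strictly if $\alpha>0$, or if $\alpha=0$ and $y^{(0)}=|x^{(0)}|$. Examples show that strictness can fail for other initial pairs when $\alpha=0$, and that convergence can fail when $\alpha<0$.

**Keywords:** Absolute value equation · BAS iteration · Convexity · Convergence

## 1 Introduction

Let $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. The absolute value equation (AVE) asks for $x\in\mathbb R^n$ with

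$$Ax-|x|=b, \tag{1}$$

where $|x|$ is taken componentwise. Mangasarian and Meyer [1] proved that (1) is uniquely solvable when every singular value of $A$ exceeds $1$. Throughout, $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces.

Many methods for (1) introduce a second unknown $y=|x|$. Ke and Ma [2] obtained the SOR-like method in this way, and gave conditions for its error to decrease in a weighted Euclidean norm. Later analyses of this method and its relatives bound the pair of error norms by a nonnegative $2\times2$ matrix, and then study either a norm of that matrix [3] or its spectral radius [4,5].

The BAS method of Li and Wu [6] computes both new blocks from the previous iterate. Their main result, [6, Theorem 1], asserts that if $(1+\alpha)\|(\alpha I+A)^{-1}\|<1$, then the Euclidean error decreases strictly and the method converges. Their proof, the only one for this method that we know of, forms a $2\times2$ comparison matrix $T$, computes its characteristic polynomial, and applies a root-location lemma to get $\rho(T)<1$. This gives convergence. The decrease at each step is not derived there, and a bound on the spectral radius does not by itself imply it.

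The proof below obtains both conclusions at once, without a comparison matrix, eigenvalues or a root-location lemma. It rests on one observation: after scaling, the two new errors are convex combinations with the same two weights in opposite order. The tools are classical. Convexity of the squared norm is the usual device for averaged iterations [7], and summing against doubly stochastic weights is the idea behind Schur's test [8]. The map used for existence is the modified Newton-type iteration of Wang, Cao and Chen [9] with shift $\alpha I$, and the hypothesis above is also their convergence condition for that iteration.

The statement in [6] needs three qualifications. First, the sign of $\alpha$ is left unspecified, but the estimates there use $\alpha\ge0$, and the theorem is false without this. Second, an error that is already zero cannot decrease. Third, for $\alpha=0$ the strict inequality fails at certain pairs, which we determine exactly. Apart from these cases, in which it is false, we prove the whole statement.

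Section 2 recalls the method and contains the proofs. Section 3 gives the counterexamples, and Sect. 4 concludes.

## 2 The BAS Method

With $y=|x|$, Eq. (1) becomes the system $Ax-y=b$, $y-|x|=0$. The splitting in [6] produces the following scheme.

**The BAS iteration method [6].** Let $\alpha\ne-1$ be such that $\alpha I+A$ is nonsingular. From any $x^{(0)},y^{(0)}\in\mathbb R^n$, generate

$$\begin{cases}x^{(k+1)}=(\alpha I+A)^{-1}\big(\alpha x^{(k)}+y^{(k)}+b\big),\\[2pt] y^{(k+1)}=\dfrac1{1+\alpha}\big(|x^{(k)}|+\alpha y^{(k)}\big),\end{cases}\qquad k=0,1,\ldots \tag{2}$$

For a solution $x^*$ of (1), put $y^*=|x^*|$ and

$$e_k^x=x^*-x^{(k)},\qquad e_k^y=y^*-y^{(k)},\qquad E_k=\sqrt{\|e_k^x\|^2+\|e_k^y\|^2}.$$

Thus $E_k$ is the quantity written $|||(e_k^x,e_k^y)|||$ in [6].

**Theorem 1.** *Let $\alpha\ge0$, let $\alpha I+A$ be nonsingular, and suppose that*

$$q:=(1+\alpha)\|(\alpha I+A)^{-1}\|<1. \tag{3}$$

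*Then (1) has a unique solution $x^*$, and (2) converges to $(x^*,|x^*|)$ from every initial pair. More precisely, the following hold for all $k\ge0$.*

*(a) If $\alpha>0$, then*

$$E_{k+1}\le\gamma E_k,\qquad \gamma=\sqrt{1-(1-q^2)\frac{\min\{\alpha,1\}}{1+\alpha}}<1.$$

*In particular, $E_{k+1}<E_k$ unless $E_k=0$.*

*(b) If $\alpha=0$, then $E_{k+1}\le E_k$, strictly when $e_k^y\neq0$, and $E_{k+2}\le qE_k$.*

*Proof.* Since $\big\||u|-|v|\big\|\le\|u-v\|$, the map $x\mapsto(\alpha I+A)^{-1}(\alpha x+|x|+b)$ is a contraction with constant $q$. Its fixed points are the solutions of (1), so $x^*$ exists and is unique by Banach's fixed point theorem.

Put $s=\alpha/(1+\alpha)$ and $t=1/(1+\alpha)$, so that $s,t\ge0$ and $s+t=1$. The pair $(x^*,y^*)$ is fixed by (2), and subtraction gives

$$e_{k+1}^x=(1+\alpha)(\alpha I+A)^{-1}\big(s\,e_k^x+t\,e_k^y\big),\qquad e_{k+1}^y=t\big(|x^*|-|x^{(k)}|\big)+s\,e_k^y.$$

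By convexity of $\|\cdot\|^2$,

$$\|e_{k+1}^x\|^2\le q^2\big(s\|e_k^x\|^2+t\|e_k^y\|^2\big),\qquad \|e_{k+1}^y\|^2\le t\|e_k^x\|^2+s\|e_k^y\|^2. \tag{4}$$

Adding these and using $s+t=1$, we get

$$E_{k+1}^2\le E_k^2-(1-q^2)\big(s\|e_k^x\|^2+t\|e_k^y\|^2\big). \tag{5}$$

The last bracket is at least $\min\{s,t\}E_k^2$, which proves (a). If $\alpha=0$, then $s=0$ and $t=1$, so (5) gives the first claim of (b). Also, (4) reads $\|e_{k+1}^x\|\le q\|e_k^y\|$ and $\|e_{k+1}^y\|\le\|e_k^x\|$, and applying this twice gives $E_{k+2}\le qE_k$. In both cases $E_k\to0$. □

Convergence and monotonicity are now proved. The next result settles exactly when the decrease is strict at the endpoint $\alpha=0$. It covers the parameter and the zero initial vectors used in the experiments of [6].

**Theorem 2.** *Let $\alpha=0$, and let $A$ be nonsingular with $\|A^{-1}\|<1$. Then $E_{k+1}=E_k$ if and only if*

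$$y^{(k)}=|x^*|\quad\text{and}\quad x_i^{(k)}x_i^*\ge0\ \text{ for all } i. \tag{6}$$

*If $y^{(0)}=|x^{(0)}|$, then $E_{k+1}<E_k$ whenever $E_k\ne0$.*

*Proof.* By Theorem 1(b), equality requires $e_k^y=0$. In that case $E_k=\|x^*-x^{(k)}\|$ and $E_{k+1}=\big\||x^*|-|x^{(k)}|\big\|$. These agree exactly when no $x_i^{(k)}$ and $x_i^*$ have opposite signs, which gives (6).

One step of (2) is $(x,y)\mapsto(A^{-1}(y+b),|x|)$. It sends a pair satisfying $y=|x|$ to a pair satisfying $Ax=y+b$, and vice versa. So if $y^{(0)}=|x^{(0)}|$, every iterate satisfies one of these two equations. Either of them, together with (6), forces $x^{(k)}=x^*$ and hence $E_k=0$. □

As in [6], condition (3) can be checked from $A$ alone in two situations.

**Corollary 1.** *Let $\alpha\ge0$. The conclusions of Theorem 1 hold if $A$ is symmetric with smallest eigenvalue $\lambda_{\min}>1$, or if $A$ is nonsingular with $\|A^{-1}\|<1/(1+2\alpha)$.*

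*Proof.* We have $\|(\alpha I+A)v\|\ge\mu\|v\|$ for all $v$, with $\mu=\alpha+\lambda_{\min}$ in the first case and $\mu=\|A^{-1}\|^{-1}-\alpha$ in the second. In both cases $\mu>1+\alpha$, so $\alpha I+A$ is nonsingular and (3) holds. □

These hypotheses correct the conditions $\alpha<\lambda_{\min}$ and $\|A^{-1}\|\le1/(1+2\alpha)$ printed in [6, Theorem 2 and Corollary 1]. For $n=1$ and $b=1$, the printed conditions admit $(A,\alpha)=(\tfrac12,\tfrac14)$ and $(A,\alpha)=(1,0)$ respectively, and in neither case does (1) have a solution.

## 3 Numerical Examples

The following examples show that the restrictions on $\alpha$ and on the initial pair cannot be dropped. Each has $n=1$ and satisfies (3), and all values are exact.

**Example 1 (no strict decrease for $\alpha=0$).** Take $A=2$ and $b=1$, so that $q=\frac12$ and $x^*=y^*=1$. Starting from $(2,1)$, the iterates are

$$(2,1),\quad(1,2),\quad(\tfrac32,1),\quad\ldots$$

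Hence $E_0=E_1=1$ and $E_2=\frac12$. The first step does not reduce the error, and the bound $E_2\le qE_0$ is attained.

**Example 2 (a cycle for $\alpha<0$).** Take $\alpha=-\frac14$, $A=\frac52$ and $b=3$. Then $q=\frac13$, and (1) has the unique solution $x^*=2$. The iteration is

$$(x,y)\mapsto\Big(\frac{-x+4y+12}{9},\ \frac{4|x|-y}{3}\Big),$$

which exchanges $(3,0)$ and $(1,4)$. From either pair, $E_k=\sqrt5$ for every $k$.

**Example 3 (every negative parameter).** Let $\alpha<0$, $\alpha\ne-1$, and take $A=-1$ and $b=1$. Then $q=(1+\alpha)/(1-\alpha)<1$, but $-x-|x|=1$ has no solution. By continuity, a limit of (2) would provide one. Hence the iteration converges from no initial pair.

## 4 Conclusions

For $\alpha\ge0$ and $(1+\alpha)\|(\alpha I+A)^{-1}\|<1$, the convergence theory of the BAS method follows from the two convexity estimates (4) and their sum (5). They give a nonincreasing Euclidean error and explicit linear rates. A nonzero error decreases strictly for $\alpha>0$, and for $\alpha=0$ it does so except at the pairs described by (6). For negative $\alpha$, the same norm condition does not guarantee convergence.
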